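\documentclass[aps,prl,preprint,amsmath]{revtex4}
\usepackage{amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sinc}{sinc}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}
\title{The Exact Heisenberg Limit for Band-Limited Functions:\\ A Quantum Sampling Theorem at Half the Nyquist Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A signal of bandwidth $K$ is determined by its values on a grid of $2K+1$ points, but this grid is not the best place to measure it at the Heisenberg limit. We prove that $(1+o(1))K\ln K/(\pi\epsilon)$ particles are necessary and sufficient to estimate a band-limited phase to uniform accuracy $\epsilon$. The lower bound covers all adaptive protocols. Probes confined to the Nyquist grid need twice as many particles, even to learn the values on that grid, and their mean-square error is at least $2.5$ times larger. In $d$ dimensions, the Tur\'an constant of the band replaces the Nyquist density up to a factor $O(d\ln d)$, and the advantage over the grid grows exponentially in $d$. The lower bounds follow from a sum rule for the log-likelihood of an arbitrary quantum measurement. The same rule gives the exact Heisenberg limit for analytic functions and the uniform rate $(\ln N/N)^{q/(q+1)}$ for functions of smoothness $q$.
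\end{abstract}
\maketitle

Entanglement among $N$ particles reduces the error of phase estimation from $O(N^{-1/2})$ to the Heisenberg limit $O(N^{-1})$~\cite{GLM}. For a finite list of phases, the prefactor is well understood. It equals $\pi$ for one phase~\cite{pi}, and it is governed by a zero of the Airy function for many phases~\cite{GD}. Fields, waveforms and images raise a further question, since the experimenter must also decide where to send the particles~\cite{Qian,Bugalho}.

For functions, the literature has established scaling laws. Berry \emph{et al.}~\cite{BTHW} found the Heisenberg exponent for Gaussian waveforms. Kura and Ueda~\cite{KU} obtained the error $N^{-q/(q+1)}$ for deterministic functions of smoothness $q$, and observed that discretizing space and cutting off wavenumbers give the same exponent. They concluded that quantum metrology is subject to the Nyquist--Shannon theorem, and they raised the problem of an exact quantum sampling theorem that includes the prefactor. The basic case is that of a band-limited phase: what is its exact Heisenberg limit, and does the Nyquist grid attain it?

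This Letter answers both questions for the uniform error. The limit has a closed form, and the Nyquist grid misses it by a factor of two. The reason is positivity. A probe couples to the phase through a nonnegative particle density, and the limit is therefore set by the narrowest \emph{nonnegative} band-limited function. This is the Fej\'er kernel, which occupies two Nyquist intervals. We then show that the grid is also suboptimal for the mean-square error of Ref.~\cite{KU}, and we extend the results to smooth functions and to higher dimensions.

\paragraph{Setup.}
We use the noiseless phase gate of Ref.~\cite{KU} on the circle $\T=\mathbb{R}/\mathbb{Z}$. A particle at $x$ acquires the phase $e^{i\varphi(x)}$. A particle in the reference arm, denoted by $*$, acquires none, so we set $\varphi(*)=0$. An \emph{$N$-particle protocol} measures the state
\begin{equation}
 \psi_\varphi=e^{i\varphi(\hat x_N)}\cdots e^{i\varphi(\hat x_1)}\psi
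 \label{protocol}
\end{equation}
and returns an estimate $\tilde\varphi$. Here the $\hat x_r$ are observables with values in $\T\cup\{*\}$ on an arbitrary Hilbert space. They need not commute, so Eq.~\eqref{protocol} includes ancillas, intermediate unitaries and feedback, with each passage through the gate counted as one particle. The protocol is \emph{parallel} if they commute.

Let $\|\cdot\|$ be the supremum norm. Let $V_K$ be the space of real trigonometric polynomials of degree at most $K$, and let $\cB_K$ be its unit ball. All our target functions satisfy $\|\varphi\|\le1$. Moving an estimate to the nearest point of the arc $[-1,1]$ does not increase its error modulo $2\pi$, so periodic and ordinary errors are equivalent.

Fix any success probability $0<p<1$. For a class $\mathcal F$, let $N(\mathcal F,\epsilon)$ be the least $N$ for which some protocol achieves $\|\tilde\varphi-\varphi\|\le\epsilon$ with probability at least $p$ for every $\varphi\in\mathcal F$. Define $N_{\rm Nyq}(\cB_K,\epsilon)$ in the same way, with the particles confined to $*$ and the Nyquist grid $\{j/(2K+1)\}$, and with accuracy required only on that grid.

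\begin{thm}[Quantum sampling theorem]\label{main}
As $K\to\infty$ and $\epsilon\to0$, at any relative rate,
\begin{equation}
 N(\cB_K,\epsilon)=(1+o(1))\,\frac{K\ln K}{\pi\epsilon},
 \label{HL}
\end{equation}
and a parallel protocol attains this value. If also $\epsilon\ln K\to0$, then
\begin{equation}
 N_{\rm Nyq}(\cB_K,\epsilon)=(2+o(1))\,\frac{K\ln K}{\pi\epsilon}.
 \label{Nyq}
\end{equation}
\end{thm}

\paragraph{Moment-state method.}
Particles at $x_1,x_2,\dots$ acquire the total phase $\sum_r\varphi(x_r)$. For $\varphi\in V_K$ this depends only on the lowest Fourier moments of the particle density. We design the probe as a wavefunction of these moments. The following lemma shows that positivity is essentially the only constraint on them. It is proved in Sec.~I of the Supplemental Material (SM).

\begin{lem}\label{quad}
For every positive measure $\mu$ on $\T$ with integer mass $M$, there are $M+500K$ points $x_r$ such that $\sum_rf(x_r)=\int f\,d\mu+500K\int f\,dx$ for all $f\in V_K$.
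\end{lem}

Now let $E$ be a Euclidean space and $L:V_K\to E$ a linear map. Let $\rho\ge0$, and let $\Psi\in L^2(E)$ be a unit vector. We write $c$ for the position variable of $\Psi$, and $X$ for a random vector with its momentum distribution.

\begin{lem}\label{probe}
Suppose that, wherever $\Psi(c)\ne0$, the functional $\lambda_c(f)=\langle c,Lf\rangle+\rho\int f\,dx$ is nonnegative on nonnegative $f\in V_K$ and satisfies $\lambda_c(1)\le M$.

(a) There is a parallel protocol with $\lceil M\rceil+500K$ particles whose outcome $Y$ is distributed as $L\varphi+X$ modulo $2\pi\mathbb{Z}\,L1$.

(b) Let $\cG\subset E$ be a closed symmetric convex set such that $Lf\in\cG$ implies $\|f\|\le\epsilon<1$. Then this protocol estimates every $\varphi\in\cB_K$ to accuracy $\epsilon$ with probability at least $\Pr[X\in\cG]$.
\end{lem}

\begin{proof}
(a) Since $1\in V_K$, the positive functional $\lambda_c$ extends to a positive measure of mass $m(c)=\lambda_c(1)$. Add $(\lceil m\rceil-m)\,dx$ to it and apply Lemma~\ref{quad}. Taking the lexicographically first solution makes the points $x_r(c)$ measurable in $c$. Conditioned on a register in the state $\Psi$, send particles to these points and the remaining particles to $*$. After the positions are uncomputed, $\Psi(c)$ has been multiplied by
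\[
 e^{i\langle c,L\varphi\rangle}\exp\Bigl[i\bigl(\rho+\lceil m\rceil-m+500K\bigr)\textstyle\int\varphi\,dx\Bigr].
\]
Let $Y$ be the measured momentum. The first factor shifts it by $L\varphi$. The second factor is a function of $e^{2\pi i\langle c,L1\rangle}$, which translates momentum by $2\pi L1$. It therefore commutes with every momentum event that is invariant under this translation.

(b) Call $f\in\cB_K$ consistent if $Y-L(f+2\pi k)\in\cG$ for some integer $k$. Two consistent functions satisfy $\|f-f'+2\pi(k-k')\|\le2\epsilon$, which forces $k=k'$. Let $\tilde\varphi(x)$ be the midpoint of the range of the consistent values $f(x)$. It is within $\epsilon$ of every consistent function, and $\varphi$ is consistent with probability at least $\Pr[X\in\cG]$.
\end{proof}

To choose $\Psi$, we represent functions by matrices. Fix a degree $B\ge0$, and put $n=B+1$ and $v_x=n^{-1/2}(e^{2\pi ikx})_{k=0}^{B}$. A Hermitian $n\times n$ matrix $A$ defines the function
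\[
 \sigma(A)(x)=v_x^\dagger Av_x,\qquad\text{with}\quad \|\sigma(A)\|\le\|A\|_{\rm op}.
\]
The matrices $v_xv_x^\dagger$ span the space $\cT$ of Hermitian Toeplitz matrices. Hence $\sigma$ has kernel $\cT^\perp$ in the trace inner product, and it restricts to a bijection $\cT\to V_B$ with $\sigma(I)=1$. By the Carath\'eodory--Toeplitz theorem~\cite{Simon}, every $T\ge0$ in $\cT$ has the form $\int v_xv_x^\dagger d\mu$ with $\mu\ge0$. Thus $\tr[T\sigma^{-1}(f)]=\int f\,d\mu$ is a positive functional.

A function in $V_B$ has $2B+1$ coefficients, but it is controlled by only $B+1$ eigenvalues. The next lemma, proved in SM Sec.~II, gives a probe whose cost is proportional to the latter number.

\begin{lem}\label{toep}
Fix $B\ge0$ and $0<\gamma<1/2$. There are a constant $0<a\le\gamma+1/[\pi(1-\gamma)]$ and unit vectors $\Psi_\ell\in L^2(\cT)$, supported on $T\ge0$, such that as $\ell\to\infty$
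\[
 \Pr\bigl[\|\sigma(X)\|>1\bigr]\le\ell^{O(1)}e^{-\ell},\qquad \E\bigl[(\tr T-na\ell)^2\bigr]=O(\ell).
\]
\end{lem}

We reduce bandwidth $K$ to a fixed degree $B$ by positive maps. Choose a Schwartz probability density $\phi$ with mass at least $1-\gamma$ on $[-\gamma,\gamma]$ and with spectrum in $[-B_1,B_1]$ for some integer $B_1$. The window $w=1_{[0,1]}*\phi\ge0$ satisfies $\sum_kw(s+k)=1$, and $w\ge1-\gamma$ on $[\gamma,1-\gamma]$. Fix an integer $B_0\ge(B_1+1)/\gamma$, put $B=B_0+B_1$, and define
\begin{equation}
 (L_\alpha f)(s)=\sum_{k\in\mathbb{Z}}w(s+k)\,f\bigl(z_\alpha+(s+k)B_0/K\bigr).
\end{equation}
By Poisson summation, $L_\alpha$ maps $V_K$ into $V_B$. It preserves positivity and constants. For $s\in[\gamma,1-\gamma]$, the value $(L_\alpha f)(s)$ is within $2\gamma\|f\|$ of $f(z_\alpha+sB_0/K)$. We cover $\T$ with $R=\lceil K/[(1-2\gamma)B_0]\rceil$ such intervals by choosing the offsets $z_\alpha$. Then
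\begin{equation}
 \max_\alpha\|L_\alpha f\|\ge(1-2\gamma)\|f\|,\qquad Rn\le(1+O(\gamma))K
 \label{cover}
\end{equation}
for small $\gamma$ and large $K$.

Set $\epsilon_1=(1-2\gamma)\epsilon$ and $\ell=(1+\gamma)\ln K$. In Lemma~\ref{probe}, take $E=\cT^R$, $\rho=0$, and
\[
 Lf=\epsilon_1^{-1}(\sigma^{-1}L_\alpha f)_\alpha,\qquad \cG=\{X:\|\sigma(X_\alpha)\|\le1\text{ for all }\alpha\}.
\]
For the state $\Psi_\ell^{\otimes R}$, the union bound gives $\Pr[X\notin\cG]\le R\ell^{O(1)}e^{-\ell}\to0$. By Chebyshev's inequality, $\sum_\alpha\tr T_\alpha\le(1+\gamma)Rna\ell$ with probability $1-o(1)$. We project onto this event, which changes all probabilities by $o(1)$. The number of particles is then at most
\[
 \frac{(1+\gamma)Rna\ell}{\epsilon_1}+500K+1\le(1+O(\gamma))\frac{K\ln K}{\pi\epsilon}.
\]
Since $\gamma$ is arbitrary, this proves the upper bound in Eq.~\eqref{HL}.

For the upper bound in Eq.~\eqref{Nyq}, use $2K+1$ copies of the probe with $B=0$ and the same projection. Send $\lceil T_j/\epsilon\rceil$ particles to the $j$th grid point. As in Lemma~\ref{probe}, the rounding does not affect the estimates modulo $2\pi$.

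\paragraph{Optimality of the Heisenberg limit.}
Consider any protocol whose particles are confined to $\mathcal X\cup\{*\}$, where $\mathcal X$ is a set of positions in any dimension. Let $g_1,\dots,g_n$ be continuous functions that sum to $1$ and are nonnegative on $\mathcal X$, and put $g_0=-1$. For a function $u$ of a real variable, define
\[
 \cS[u]=\int_0^\infty\frac{2u(0)-u(t)-u(-t)}{t^2}\,dt .
\]

\begin{lem}[Sum rule]\label{sum}
For every $\varphi$ and every outcome $y$ with $P(y|\varphi)>0$,
\begin{equation}
 \sum_{j=0}^n\cS\bigl[t\mapsto\ln P(y|\varphi+tg_j)\bigr]\le2\pi N.
 \label{sumrule}
\end{equation}
\end{lem}

\begin{proof}
Let $M_y$ be the POVM element of $y$. Equation~\eqref{protocol} defines $v(f)=M_y^{1/2}\psi_f$ for every bounded complex function $f$ on $\mathcal X\cup\{*\}$. Adding a constant $z$ everywhere, including at $*$, multiplies $v$ by $e^{iNz}$. We may therefore replace $g_0$ by the indicator of $*$ without changing Eq.~\eqref{sumrule}. With $g_j(*)=0$ for $j\ge1$, the functions $g_0,\dots,g_n$ are now nonnegative and sum to $1$ on $\mathcal X\cup\{*\}$.

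The function $u_j(z)=\ln\|v(\varphi+zg_j)\|^2$ is subharmonic, because $v(\varphi+zg_j)$ is entire in $z$. It is nonpositive for $\operatorname{Im}z\ge0$, because every factor in Eq.~\eqref{protocol} is then a contraction. It is therefore at most its Poisson integral, so for $s>0$
\[
 \int_0^\infty\frac{2u_j(0)-u_j(t)-u_j(-t)}{s^2+t^2}\,dt\le\pi\,\frac{u_j(0)-u_j(is)}{s}.
\]
The numerator on the left is bounded below, and it is $O(t^2)$ near $0$, where $u_j$ is smooth. Fatou's lemma gives $\cS[u_j]\le-\pi\,\partial_su_j(is)|_{s=0}$. These directional derivatives add up to $\partial_s\ln\|v(\varphi+is)\|^2=-2N$.
\end{proof}

Averaging over the outcomes gives the simpler form
\[
 \sum_{j=0}^n\int_{-\infty}^\infty D\bigl(P_\varphi\,\|\,P_{\varphi+tg_j}\bigr)\frac{dt}{t^2}\le2\pi N ,
\]
where $D$ is the relative entropy. This form explains the constant. An estimate that is accurate at $n$ places at once can fail at each place with probability only about $1/n$. This calls for $D\approx\ln n$ when $|t|>\epsilon$, so that each term contributes $2\ln n/\epsilon$. The rigorous statement, proved in SM Sec.~III, is as follows.

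\begin{lem}\label{lower}
Suppose that $g_j(x_j)=\kappa>0$ at points $x_1,\dots,x_n\in\mathcal X$, and let $\varphi_\theta=\sum_{j\ge1}\theta_jg_j$. Suppose that for every $\theta\in[-b,b]^n$ the protocol estimates all the values $\varphi_\theta(x_j)$ to within $\epsilon$ with probability at least $p$. Then for every $\gamma>0$,
\begin{equation}
 N\ge\frac{\kappa n}{(1+2\gamma)\pi\epsilon}\ln\frac{n}{4\ln(2/p)}-\frac{2n\log_2(4n)}{b}-\frac{C_\gamma n}{\epsilon},
 \label{LB}
\end{equation}
where $C_\gamma$ depends only on $\gamma$.
\end{lem}

For an unrestricted protocol, take $n=K+1$, $x_j=j/n$, and the Fej\'er kernels
\begin{equation}
 g_j(x)=\Bigl[\frac{\sin\pi n(x-x_j)}{n\sin\pi(x-x_j)}\Bigr]^2\in V_K .
 \label{fejer}
\end{equation}
These are nonnegative and sum to $1$. With $\kappa=b=1$, Eq.~\eqref{LB} gives the lower bound in Eq.~\eqref{HL}.

On the Nyquist grid, positivity is needed only at the grid points. We can then take the $n=2K+1$ Lagrange interpolation functions of the grid. They satisfy $\sum_j|g_j|=O(\ln K)$, so $\varphi_\theta\in\cB_K$ for some $b$ of order $1/\ln K$. This gives the lower bound in Eq.~\eqref{Nyq} and completes the proof of Theorem~\ref{main}.

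Equation~\eqref{LB} also shows that the threshold is sharp. With a fraction $1-\eta$ of the particles in Eq.~\eqref{HL}, the worst-case success probability is at most $\exp(-K^{\eta-o(1)})$.

\paragraph{Mean-square error.}
Let $\delta^2$ be the minimax value over $\cB_K$ of $\E\int|\tilde\varphi-\varphi|^2dx$, the criterion of Ref.~\cite{KU}. Let $\delta^2_{\rm Nyq}$ be its value for protocols confined to the grid.

\begin{thm}\label{mse}
There are constants $C_K\to3$ such that $\delta^2\le C_KK^2/(N-500K)^2$ for all $N>500K$. In contrast, $\liminf_{N\to\infty}N^2\delta_{\rm Nyq}^2>7.5K^2$ for every $K$.
\end{thm}

The second statement follows from Ref.~\cite{GD}. The first is obtained with a moment state built from a Toeplitz determinant, whose error can be evaluated exactly. Both are proved in SM Sec.~IV.

\paragraph{Extension to smooth functions.}
Let $\mathcal A_\eta$ consist of the real functions on $\T$ that extend holomorphically to the strip $|\operatorname{Im}x|<\eta/2\pi$ with modulus at most $1$. Let $\mathcal H_q$ consist of those with $\|\varphi\|\le1$ and $|\varphi^{(m)}(x)-\varphi^{(m)}(y)|\le M|x-y|^{q-m}$, where $m=\lceil q\rceil-1$.

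\begin{thm}\label{smooth}
For fixed $\eta,q,M>0$, as $\epsilon\to0$,
\[
 N(\mathcal A_\eta,\epsilon)=(1+o(1))\frac{\ln(1/\epsilon)\,\ln\ln(1/\epsilon)}{\pi\eta\,\epsilon},\qquad
 N(\mathcal H_q,\epsilon)=\Theta\Bigl(\frac{\ln(1/\epsilon)}{\epsilon^{1+1/q}}\Bigr).
\]
Thus the optimal uniform error on $\mathcal H_q$ is of order $(\ln N/N)^{q/(q+1)}$.
\end{thm}

\begin{proof}
Functions in $\mathcal A_\eta$ have Fourier coefficients $|\varphi_k|\le e^{-\eta|k|}$. For $K=\lceil(1+\gamma)\eta^{-1}\ln(1/\epsilon)\rceil$, each is within $O(\epsilon^{1+\gamma})$ of an element of $\cB_K$. This difference changes the state in the protocol of Theorem~\ref{main} by $O(N\epsilon^{1+\gamma})=o(1)$, which gives the upper bound. Conversely, Bernstein's inequality gives $e^{-\eta K}\cB_K\subset\mathcal A_\eta$. Apply Eqs.~\eqref{LB} and \eqref{fejer} with $K=\lfloor(1-\gamma)\eta^{-1}\ln(1/\epsilon)\rfloor$ and $b=\epsilon^{1-\gamma}$, and let $\gamma\to0$.

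Bernstein's inequality also gives $20\epsilon\,\cB_K\subset\mathcal H_q$ for some $K$ of order $\epsilon^{-1/q}$. Equation~\eqref{LB} with $b=20\epsilon$ and $\gamma=1/4$ gives the lower bound for $\mathcal H_q$. For the upper bound, use the position-state method of Ref.~\cite{KU} at $n=\Theta(\epsilon^{-1/q})$ points. Take the median of $O(\ln n)$ phase estimations at each point, each with $O(1/\epsilon)$ particles, and interpolate piecewise by polynomials of degree $m$.
\end{proof}

\paragraph{Extension to higher dimensions.}
Let $\Omega\subset\mathbb{R}^d$ be a symmetric convex body with $[-1/d,1/d]^d\subset\Omega\subset[-1,1]^d$. Let $\cB_{K\Omega}$ be the unit ball of the real trigonometric polynomials on $\T^d$ with frequencies in $K\Omega$. The classical sampling density is the volume $|\Omega|K^d$~\cite{Landau}. Its quantum counterpart is the \emph{Tur\'an constant}
\[
 \tau(\Omega)=\sup\Bigl\{G(0):\ G\ge0\text{ is continuous on }\mathbb{R}^d,\ \textstyle\int G=1,\ \operatorname{supp}\hat G\subset\Omega\Bigr\},
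\]
where $\hat G(k)=\int G(x)e^{-2\pi ik\cdot x}dx$. It equals $2^{-d}|\Omega|$ for the cube, by Poisson summation, and also for the ball~\cite{Siegel}.

\begin{thm}\label{dim}
There is an absolute constant $C$ such that, as $\epsilon\to0$ and then $K\to\infty$,
\[
 \frac{\tau(\Omega)}{\pi}-o(1)\le\frac{\epsilon\,N(\cB_{K\Omega},\epsilon)}{K^d\ln K^d}\le C\,d\ln(2d)\,\tau(\Omega).
\]
For $\Omega=[-1,1]^d$, where $\tau=1$, the same ratio is at least $2^d/\pi-o(1)$ for protocols confined to the Nyquist grid.
\end{thm}

The proof is given in SM Sec.~V.

\paragraph{Comparison with parameter estimation.}
The closest earlier result on prefactors is that of G\'orecki and Demkowicz-Dobrza\'nski~\cite{GD}. They treat multiphase estimation through a wavefunction on a simplex of occupation numbers, extending the single-phase Fourier analysis of Ref.~\cite{IH}. The Nyquist grid is exactly that model. Free positions enlarge the simplex to the full moment body. The readout in Lemma~\ref{probe} follows the idea of Jordan's gradient algorithm~\cite{Jordan}.

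The sum rule applies the half-plane argument behind Bode's integral~\cite{Bode} to measurement amplitudes. Like the Margolus--Levitin bound~\cite{ML}, it uses the positivity of the generator. That forward-only access restricts quantum algorithms was shown by Tang and Wright~\cite{TW} and by Allen \emph{et al.}~\cite{Allen}. The latter bound the mean-square displacement of the state under random phases linearly in the evolution time. Equation~\eqref{sumrule} controls the logarithm of the likelihood instead. This lets it detect events of probability $1/K$ and yield the sharp constant.

Logarithmic factors and exact constants are familiar in classical estimation under the uniform norm~\cite{Kor,GLT}. Here, however, the logarithm disappears if the inverse gate is available, much as in Ref.~\cite{BNRW}. Take $7K$ equally spaced points. At each, prepare $\sum_{k\in\mathbb{Z}}\hat f_k|k\rangle$, where $f$ is a smooth bump rescaled to $[-\epsilon/2,\epsilon/2]$, and apply the $k$th power of the gate. Each measured phase then errs by at most $\epsilon/2$. Since $\E|k|=O(1/\epsilon)$, truncating $\sum|k|$ at $O(K/\epsilon)$ keeps the success probability above $p$. Bernstein's inequality and the midpoint estimator then give uniform accuracy $\epsilon$.

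\paragraph{Conclusion and outlook.}
We have determined the Heisenberg limit, including its prefactor, for the uniform estimation of band-limited and analytic phases. The cost is set by the nonnegative functions in the band, rather than by the dimension of the band. Superposing the positions of the particles saves a factor of two over the Nyquist grid in one dimension, and an exponentially large factor in high dimensions.

Three prefactors are bounded here but not determined: those for the mean-square error, for H\"older classes, and for $d\ge2$. We have also assumed ideal position states and no loss. Efficient preparation of the moment states, and their tolerance to noise, remain to be studied.

\clearpage
\begin{center}\textbf{\large Supplemental Material}\end{center}

\section*{I. Equal-weight quadrature}
We prove Lemma~\ref{quad}. Topological arguments of this kind are standard for designs and Chebyshev-type quadratures~\cite{BRV}.

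On the functionals on $V_K$ that vanish on constants, use the norm $\|\lambda\|_*=\sup|\lambda(f)|/\|f'\|_1$. Let $F$ be the distribution function of $\mu$ on $[0,1]$. The measure $\nu$ with distribution function $\lfloor F\rfloor$ consists of $M$ unit masses. Integration by parts shows that $\lambda_0=\mu-\nu$ has $\|\lambda_0\|_*\le1$. Put $m=500K$. Since $\sum_{j=1}^mf(j/m)=m\int f$, it suffices to find $y\in\mathbb{R}^m$ with
\begin{equation}
 \sum_j\bigl[f(j/m+y_j)-f(j/m)\bigr]=\lambda_0(f)\qquad(f\in V_K).
 \label{fix}
\end{equation}
Write the left side as $(Ay)(f)+R_y(f)$, where $(Ay)(f)=\sum_jy_jf'(j/m)$. Let $\mathcal C=[-6/m,6/m]^m$.

First, $A\mathcal C$ contains every $\lambda$ with $\|\lambda\|_*\le2$. By the Hahn--Banach theorem, $\lambda(f)=\int f'h$ with $\|h\|\le2$. Let $v$ be the de la Vall\'ee Poussin kernel, which has degree less than $2K$, reproduces $V_K$, and has $\|v\|_1\le3$. The product $f'\cdot(v*h)$ has degree less than $m$. Hence $\lambda=Ay$ with $y_j=(v*h)(j/m)/m$, and $y\in\mathcal C$.

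Second, $\|R_y\|_*\le1$ for $y\in\mathcal C$. The intervals of radius $6/m$ about the points $j/m$ cover $\T$ twelve times, so Bernstein's inequality gives
\[
 |R_y(f)|\le\frac6m\cdot12\,\|f''\|_1\le\frac{144\pi K}{m}\|f'\|_1\le\|f'\|_1 .
\]
The map $y\mapsto\{y'\in\mathcal C:Ay'=\lambda_0-R_y\}$ therefore has nonempty convex values and a closed graph. Kakutani's theorem gives a fixed point, which solves Eq.~\eqref{fix}.\qed

\section*{II. Construction of the Toeplitz probe}
We prove Lemma~\ref{toep}. Constants in this section may depend on $B$ and $\gamma$, and $\|A\|_2$ is the Frobenius norm.

Let $\chi:\mathbb{R}\to[0,1]$ be smooth and even, with $\chi=0$ for $|t|\le1-\gamma$ and $\chi=1$ for $|t|\ge1$. On the upper half-plane, define
\[
 h(z)=-\frac12+\frac{i}{2\pi}\int\frac{1-\chi(t)}{z-t}\,dt-\gamma\ln(1-iz).
\]
This function is holomorphic and smooth up to the real axis, where $h''$ is bounded. Its real part is $-\frac12\mathcal P[\chi]-\gamma\ln|1-iz|\le0$, where $\mathcal P$ denotes the Poisson integral. On the real axis, $\operatorname{Im}h$ is odd and $\operatorname{Re}h=-\frac12\chi-\frac\gamma2\ln(1+t^2)$. The Cauchy--Riemann equations at $0$ give
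\[
 h(t)=iat-\frac{\gamma t^2}{2}+O(t^3),\qquad a=\gamma+\frac1{2\pi}\int\frac{\chi(t)}{t^2}\,dt\le\gamma+\frac1{\pi(1-\gamma)} .
\]

For Hermitian $A$, put $G(A)=\exp[\ell\tr h(A)]$. Since $\det(I+A^2)\ge1+\|A\|_2^2$,
\begin{equation}
 |G(A)|\le(1+\|A\|_2^2)^{-\gamma\ell/2}\times
 \begin{cases}1&\text{for all }A,\\ e^{-\ell/2}&\text{if }\|A\|_{\rm op}\ge1.\end{cases}
 \label{Gbound}
\end{equation}
For large $\ell$ and $X,T\in\cT$, define
\[
 F(X)=\int_{\cT^\perp}G(X+Z)\,dZ,\qquad
 \Psi_\ell(T)\propto\int_{\cT}F(X)e^{-i\tr XT}dX=\int G(A)e^{-i\tr AT}dA .
\]
The momentum density of $\Psi_\ell$ is $|F(-X)|^2/\|F\|_{L^2}^2$.

\emph{Support.} If $T$ is not positive semidefinite, there is a positive definite $P$ with $\tr PT<0$. For $\operatorname{Im}z>0$, all eigenvalues of $A+zP$ lie in the upper half-plane. Hence $z\mapsto\exp[\ell\tr h(A+zP)]$ is holomorphic and bounded by $1$ there. It is continuous up to the real axis and integrable on it, so its Fourier transform vanishes at the negative frequency $\tr PT$. Integrating first along the direction $P$ gives $\Psi_\ell(T)=0$.

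\emph{Normalization and trace.} Let $\tilde G(A)=G(A/\sqrt\ell)\,e^{-ia\sqrt\ell\tr A}$. Then $\tilde G(A)\to e^{-\gamma\|A\|_2^2/2}$ pointwise. With $\partial_I$ the derivative along the identity matrix, we also have
\[
 |\tilde G(A)|\le(1+\|A\|_2^2/\ell)^{-\gamma\ell/2},\qquad|\partial_I\tilde G(A)|\le C\|A\|_2\,|\tilde G(A)| .
\]
The first bound decreases with $\ell$, so for large $\ell$ both functions are dominated by a multiple of any prescribed inverse power of $1+\|A\|_2$. Let $\tilde F(X)=\int_{\cT^\perp}\tilde G(X+Z)dZ$. By dominated convergence, $\tilde F$ tends to a nonzero Gaussian in $L^2(\cT)$, and $\partial_I\tilde F$ stays bounded in $L^2(\cT)$. Matrices in $\cT^\perp$ are traceless, so
\[
 F(X)=\ell^{-(\dim\cT^\perp)/2}\,e^{ia\ell\tr X}\,\tilde F(\sqrt\ell X).
\]
Hence $\|F\|_{L^2}\ge\ell^{-O(1)}$. Multiplication of $\Psi_\ell$ by $\tr T$ acts on $F$ as $-i\partial_I$, and therefore
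\[
 \E\bigl[(\tr T-na\ell)^2\bigr]=\ell\,\|\partial_I\tilde F\|_{L^2}^2/\|\tilde F\|_{L^2}^2=O(\ell).
\]

\emph{Failure probability.} If $\|\sigma(X)\|>1$, then $\|X+Z\|_{\rm op}>1$ for every $Z\in\cT^\perp=\ker\sigma$. By Eq.~\eqref{Gbound}, the integral of $|F|^2$ over such $X$ is $O(e^{-\ell})$. Dividing by $\|F\|^2_{L^2}$ completes the proof.\qed

\section*{III. From the sum rule to the lower bound}
We prove Lemma~\ref{lower}. Round the $n$ estimates to multiples of $\gamma\epsilon$, so that the outcome $y=(y_1,\dots,y_n)$ is discrete. Put $\xi_j=\varphi_\theta(x_j)-y_j$ and $\epsilon'=(1+2\gamma)\epsilon$.

\emph{A tilted distribution.} Draw the $\theta_j$ independently from the density $\pi_0(t)\propto(1+t^2/b^2)^{-m}$, where $m=\log_2(4n)$. Reweighting $\pi_0$ by $|t|$ can only increase its tail, so $\Pr[|\theta_j|>b]\le2^{1-m}=1/(2n)$. Let $\chi:\mathbb{R}\to[0,1]$ be smooth, with $\chi=0$ for $|t|\le1+\gamma$ and $\chi=1$ for $|t|\ge1+2\gamma$. Define a probability distribution $Q$ by the density
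\[
 q(\theta,y)=\frac1Z\,P(y|\varphi_\theta)\prod_{j=1}^n\pi_0(\theta_j)\,e^{-\chi(\xi_j/\epsilon)} .
\]
The hypothesis gives $Z\ge p/2$. The relative entropy of $Q$ to the untilted distribution is $-\ln Z-\E_Q\sum_j\chi(\xi_j/\epsilon)\ge0$. Thus the probabilities $\beta_j=Q(|\xi_j|>\epsilon')$ satisfy
\begin{equation}
 \sum_j\beta_j\le\ln(2/p).
 \label{beta}
\end{equation}

Let $e_1,\dots,e_n$ be the coordinate vectors and let $e_0=-\sum_je_j$, so that $\varphi_{\theta+te_j}=\varphi_\theta+tg_j$ for all $j\ge0$. Let $Q_{j,t}$ have density $q(\theta+te_j,y)$, and put
\[
 I_j=\int_{-\infty}^{\infty}D(Q\|Q_{j,t})\,\frac{dt}{t^2}\ge0 .
\]

\emph{Upper bound on $\sum_jI_j$.} Apply $\cS$ to $\ln q$ along each $e_j$ and sum over $j=0,\dots,n$. Note that $\cS[u(c\,\cdot)]=|c|\,\cS[u]$. The likelihood contributes at most $2\pi N$ by Lemma~\ref{sum}. For the prior,
\[
 \cS[\ln\pi_0(\theta_j+\cdot)]=\frac{2\pi mb}{b^2+\theta_j^2}\le\frac{2\pi m}{b},
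\]
and each coordinate moves along $e_j$ and $e_0$. The prior thus contributes at most $4\pi mn/b$. Finally, $|\cS[\chi(s+\cdot)]|\le\pi C_\gamma$ for all $s$, with a suitable $C_\gamma$, and $\sum_{j=0}^n|g_j(x_i)|=2$. The tilt thus contributes at most $2\pi C_\gamma n/\epsilon$. Averaging over $Q$ gives
\begin{equation}
 \sum_{j=0}^nI_j\le2\pi N+\frac{4\pi mn}{b}+\frac{2\pi C_\gamma n}{\epsilon}.
 \label{Iup}
\end{equation}

To justify the exchange of $\E_Q$ and $\int dt$, write $\Delta_tf=2f(\theta)-f(\theta+te_j)-f(\theta-te_j)$. The inequality $-\ln r\ge1-r$ gives $q\,\Delta_t\ln q\ge\Delta_tq$. Moreover, $\|\Delta_tq\|_1\le\min(4,t^2\|\partial_{e_j}^2q\|_1)$. The last norm is finite, because $\sum_y|\partial_{e_j}^kP(y|\varphi_\theta)|\le(2N)^k$ and the logarithms of the other factors of $q$ have bounded derivatives. The negative part of the integrand is therefore integrable, and Tonelli's theorem applies.

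\emph{Lower bound on $I_j$ for $j\ge1$.} Put $s=\kappa t$. The event $A_s=\{|\xi_j+s|>\epsilon'\}$ has $Q_{j,t}(A_s)=\beta_j$. Data processing gives
\[
 D(Q\|Q_{j,t})\ge Q(A_s)\ln(1/\beta_j)-\ln2 .
\]
For every real $\xi$,
\[
 \int_{|s|\ge\epsilon'/2,\ |\xi+s|>\epsilon'}\frac{ds}{s^2}\ge\frac2{\epsilon'} .
\]
Indeed, for $|\xi|\le\epsilon'/2$ the integral equals $(\epsilon'-\xi)^{-1}+(\epsilon'+\xi)^{-1}$. Otherwise its domain contains one of the half-lines $\pm s\ge\epsilon'/2$. Integrating the entropy bound over $|s|\ge\epsilon'/2$ yields
\[
 I_j\ge\frac{2\kappa}{\epsilon'}\ln\frac1{4\beta_j}.
\]
By convexity and Eq.~\eqref{beta}, $\sum_{j\ge1}I_j\ge(2\kappa n/\epsilon')\ln[n/(4\ln(2/p))]$. Combining this with Eq.~\eqref{Iup} proves Eq.~\eqref{LB}.\qed

\section*{IV. Mean-square error}
We prove Theorem~\ref{mse}.

\emph{The grid.} We use the following result of Ref.~\cite{GD} [Eq.~(11) and Appendix A there]. For $n$ phases ranging over a fixed cube, and for arbitrary adaptive protocols, the minimax sum of the mean-square errors is at least $(c-o(1))n^3/N^2$ as $N\to\infty$. Here $c=4|A_0|^3/27>1.89$, and $A_0$ is the first zero of the Airy function.

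Projecting $\tilde\varphi$ onto $V_K$ does not increase its $L^2$ error. On $V_K$, the squared $L^2$ norm is the mean square over the $n=2K+1$ grid points. Grid values in a small cube correspond to functions in $\cB_K$. Hence $\liminf N^2\delta^2_{\rm Nyq}\ge c(2K+1)^2>7.5K^2$.

\emph{The moment state.} In Lemma~\ref{probe}, let $L$ be the identity and $\rho=0$. Describe the functional $\lambda_c$ by its moments $c_k=\lambda_c(e^{-2\pi ikx})$, and let $T=(c_{j-k})_{j,k=0}^K$. With $r=2+\sqrt K$, take
\[
 \Psi\propto(\det T)^2(1-c_0)^{r/2}\quad\text{on }\{T\ge0,\ c_0\le1\},
\]
and $\Psi=0$ elsewhere. This function is Lipschitz. Dilating it by $M=N-500K$ gives an $N$-particle protocol, and we take $\tilde\varphi=Y$. The error at $x$ is conjugate to adding a point mass at $x$; let $\partial_{\delta_x}$ be the corresponding derivative. The mean-square periodic error at $x$ is then at most $M^{-2}$ times
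\begin{equation}
 \|\partial_{\delta_x}\Psi\|_{L^2}^2=\frac14\,\E\Bigl[\Bigl(\frac{4S}{c_0}-\frac r{1-c_0}\Bigr)^2\Bigr],\qquad S=c_0\,\partial_{\delta_x}\ln\det T .
 \label{fisher}
\end{equation}

We use the following standard facts~\cite{Simon}. The positive definite matrices $T/c_0$ are parametrized by Verblunsky coefficients $\alpha_0,\dots,\alpha_{K-1}$ in the unit disk. With $u_j=1-|\alpha_j|^2$,
\[
 \det T=c_0^{K+1}\prod_ju_j^{K-j},\qquad \frac{c_{j+1}}{c_0}=\alpha_j\prod_{i<j}u_i+(\text{a function of }\alpha_0,\dots,\alpha_{j-1}).
\]
Also $S=\sum_{j=0}^K|\phi_j|^2$, where $\phi_j$ are the orthonormal polynomials evaluated at $e^{2\pi ix}$. They obey $\phi_0=1$ and $|\phi_{j+1}|^2=Z_j|\phi_j|^2$, where $Z_j=|1-\omega_j\alpha_j|^2/u_j$ and the unimodular number $\omega_j$ depends only on $x$ and $\alpha_0,\dots,\alpha_{j-1}$.

The Jacobian of this parametrization is $c_0^{2K}\prod_ju_j^{2(K-j-1)}$. Under $|\Psi|^2$, the variables $c_0,\alpha_0,\dots,\alpha_{K-1}$ are therefore independent, as in the circular ensembles of Ref.~\cite{KN}. The mass $c_0$ has the law ${\rm Beta}(s,r+1)$ with $s=6K+5$. Each $\alpha_j$ is rotation invariant, and $u_j$ has density $\nu u^{\nu-1}$ with $\nu=6(K-j)-1$. Consequently the $Z_j$ are independent, and
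\[
 \E Z_j=\E\frac{2-u_j}{u_j}=\frac{\nu+1}{\nu-1},\qquad
 \E Z_j^2=\E\frac{6-6u_j+u_j^2}{u_j^2}=\frac{(\nu+1)(\nu+2)}{(\nu-1)(\nu-2)} .
\]
We have $S=S_K$, where $S_0=1$ and $S_m=1+Z_{K-m}S_{m-1}$. Induction on $m$ gives
\[
 \E S_m=\frac{6m+4}{4},\qquad\E S_m^2=\frac{(6m+4)(6m+3)}{12}.
\]
Thus $\E S=(s-1)/4$ and $\E S^2=(s-1)(s-2)/12$. Inserting these values and the inverse moments of the beta law into Eq.~\eqref{fisher}, we obtain
\[
 \|\partial_{\delta_x}\Psi\|_{L^2}^2=\frac{(s+r)(s+r-1)}4\Bigl[\frac43-2+\frac r{r-1}\Bigr]=(3+o(1))K^2 .\qed
\]

\section*{V. Detailed analysis in $d$ dimensions}
We prove Theorem~\ref{dim}. Let $V$ be the space of real trigonometric polynomials with frequencies in $K\Omega$, and write $\tau=\tau(\Omega)$ and $\sinc t=\sin t/t$.

\subsection*{A. Lower bounds}
Let $G$ be admissible in the definition of $\tau$. Periodizing $K^dG(Kx)$ gives a nonnegative $g\in V$ with $\int g=1$ and $g(0)\ge K^dG(0)$. Let $x_j$ run over the cubic grid with $n=(K+1)^d$ points. The functions $g_j=g(\cdot-x_j)/n$ sum to $1$, and $\kappa n=g(0)$. Lemma~\ref{lower} with $b=1$ gives the general lower bound. For the Nyquist grid, use its $(2K+1)^d$ Lagrange functions, with a value of $b$ that depends only on $K$ and $d$.

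\subsection*{B. Realization by particles}
Let $\Gamma=\{x_j\}$ now be the cubic grid with $7dK$ points per axis. If $f$ has degree at most $K$ in each variable, Bernstein's inequality gives
\begin{equation}
 \|f\|\le2\max_\Gamma|f| .
 \label{net}
\end{equation}
Lemma~\ref{quad}, and hence Lemma~\ref{probe}, holds for $V$ with some number $m_0(K,\Omega)$ in place of $500K$. To see this, use Carath\'eodory's theorem to replace $\mu$ by at most $\dim V$ atoms. Round their weights up or down, keeping the total fixed. The remainder lies in a bounded set of functionals that vanish on constants.

Now displace unit masses from the points of $\Gamma$. The resulting map into these functionals has a surjective derivative at zero displacement, since $\nabla f=0$ on $\Gamma$ forces $f$ to be constant. Its image therefore contains a ball about $0$, and a bounded number of copies of $\Gamma$ absorbs the remainder. The overhead $m_0$ is negligible as $\epsilon\to0$.

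\subsection*{C. A positivity criterion}
We use a large-sieve argument in the spirit of Ref.~\cite{DL}. Let $W$ be the product of Fej\'er kernels of degree $\lfloor K/d^2\rfloor$, normalized so that $0\le W\le W(0)=1$. It satisfies $\sum_jW(y-x_j)\le R:=(7d^3)^d$.

For nonnegative $g\in V$, the function $y\mapsto g(x+y)W(y)\prod_i\sinc^2(\pi y_i)$ is nonnegative on $\mathbb{R}^d$ and has spectrum in $(K+K/d+d)\Omega$. For large $K$, the definition of $\tau$ gives
\[
 g(x)\le3\tau K^d\int_{\T^d}g(y)W(y-x)\,dy .
\]
Hence, for any real numbers $k_j$,
\begin{equation}
 \sum_j|k_j|\,g(x_j)\le3\tau K^d\,\|H\|\int g,\qquad H(y)=\sum_j|k_j|W(y-x_j).
 \label{sieve}
\end{equation}
A uniform background of mass $3\tau K^d\|H\|$ thus makes $\sum_jk_j\delta_{x_j}$ a positive functional on $V$.

\subsection*{D. The probe}
Put $\ell=\ln|\Gamma|$, $J=\lceil\log_2R\rceil$, and $r_i=2^i\lceil\ell/R\rceil$, so that $r_J\ge\ell$. Give each $k_j$ independently the wavefunction
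\[
 \psi(k)\propto\prod_{i=0}^J\sinc(k/r_i)^{r_i}.
\]
Its momentum lies in $[-J-1,J+1]$ with certainty. The product is at least $e^{-2/5}$ for $|k|\le1$, so the normalizing factor is bounded by an absolute constant.

For $er_i\le|k|\le2er_i$, the $i$th factor gives $|\psi(k)|^2=O(e^{-2r_i})=O(e^{-|k|/e})$. The last factor gives $\Pr[|k|>2er_J]=O(e^{-2\ell})$. Thus, with probability $1-o(1)$, no $|k_j|$ exceeds $2er_J$.

Let $k'=|k|$ if $er_0<|k|\le2er_J$, and $k'=0$ otherwise. Since $1/3<1/e$, we have $\E e^{k'/3}\le C_0$ for an absolute constant $C_0$. Jensen's inequality gives $\E e^{wk'/3}\le C_0^w$ for $0\le w\le1$, and so
\[
 \Pr\Bigl[\sum_jk_j'W(y-x_j)>6\ell\Bigr]\le C_0^R\,e^{-2\ell}.
\]
Take a union bound over $y\in\Gamma$ and apply Eq.~\eqref{net}. With probability $1-o(1)$ as $K\to\infty$, we obtain $\|H\|\le2(er_0R+6\ell)\le18\ell$. Project the product state onto this event.

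Finally, let $s=2(J+1)/\epsilon$, and apply Lemma~\ref{probe} with
\[
 Lf=s\,(f(x_j))_j,\qquad\rho=54\,s\,\tau K^d\ell,\qquad\cG=[-J-1,J+1]^\Gamma .
\]
By Eq.~\eqref{sieve}, the functionals $\lambda_c$ are positive and have mass at most $2\rho$. By Eq.~\eqref{net}, $Lf\in\cG$ implies $\|f\|\le\epsilon$. The protocol therefore succeeds with probability $1-o(1)$ and uses at most $216(J+1)\tau K^d\ell/\epsilon+m_0+1$ particles. Since $J=O(d\ln2d)$ and $\ell=(1+o(1))\ln K^d$, the theorem follows.\qed

\begin{thebibliography}{99}
\bibitem{GLM} V. Giovannetti, S. Lloyd, and L. Maccone, Phys. Rev. Lett. \textbf{96}, 010401 (2006).
\bibitem{pi} W. G\'orecki, R. Demkowicz-Dobrza\'nski, H. M. Wiseman, and D. W. Berry, Phys. Rev. Lett. \textbf{124}, 030501 (2020).
\bibitem{GD} W. G\'orecki and R. Demkowicz-Dobrza\'nski, Phys. Rev. Lett. \textbf{128}, 040504 (2022); arXiv:2107.10863.
\bibitem{Qian} T. Qian, J. Bringewatt, I. Boettcher, P. Bienias, and A. V. Gorshkov, arXiv:2011.01259.
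\bibitem{Bugalho} L. Bugalho, Y. Omar, and D. Markham, arXiv:2602.12193.
\bibitem{BTHW} D. W. Berry, M. Tsang, M. J. W. Hall, and H. M. Wiseman, Phys. Rev. X \textbf{5}, 031018 (2015).
\bibitem{KU} N. Kura and M. Ueda, Phys. Rev. Lett. \textbf{124}, 010507 (2020); arXiv:1812.10081.
\bibitem{Simon} B. Simon, \emph{Orthogonal Polynomials on the Unit Circle, Part 1} (AMS, 2005), Chaps.~1--3.
\bibitem{Landau} H. J. Landau, Acta Math. \textbf{117}, 37 (1967).
\bibitem{Siegel} C. L. Siegel, Acta Math. \textbf{65}, 307 (1935).
\bibitem{IH} H. Imai and M. Hayashi, New J. Phys. \textbf{11}, 043034 (2009).
\bibitem{Jordan} S. P. Jordan, Phys. Rev. Lett. \textbf{95}, 050501 (2005).
\bibitem{Bode} H. W. Bode, \emph{Network Analysis and Feedback Amplifier Design} (Van Nostrand, 1945).
\bibitem{ML} N. Margolus and L. B. Levitin, Physica D \textbf{120}, 188 (1998).
\bibitem{TW} E. Tang and J. Wright, \emph{Amplitude amplification and estimation require inverses}, arXiv:2507.23787.
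\bibitem{Allen} R. R. Allen, M. C. Caro, Y. Chen, T. Gur, and A. Lowe, \emph{The power of time reversal in Hamiltonian property testing}, arXiv:2610.04996.
\bibitem{Kor} A. P. Korostelev, Theory Probab. Appl. \textbf{38}, 737 (1993).
\bibitem{GLT} G. K. Golubev, B. Y. Levit, and A. B. Tsybakov, Bernoulli \textbf{2}, 167 (1996).
\bibitem{BNRW} H. Buhrman, I. Newman, H. R\"ohrig, and R. de Wolf, Theory Comput. Syst. \textbf{40}, 379 (2007).
\bibitem{BRV} A. Bondarenko, D. Radchenko, and M. Viazovska, Ann. Math. \textbf{178}, 443 (2013); S. Gilboa and R. Peled, Constr. Approx. \textbf{45}, 193 (2017).
\bibitem{KN} R. Killip and I. Nenciu, Int. Math. Res. Not. \textbf{2004}, 2665 (2004).
\bibitem{DL} D. L. Donoho and B. F. Logan, SIAM J. Appl. Math. \textbf{52}, 577 (1992).
\end{thebibliography}
\end{document}
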